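\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tp}{\tilde\varphi}

\title{A short existence proof for a thermistor problem with vanishing
conductivity, with an application to optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the existence theorem of Hrynkiv and Koshkin for a
steady state thermistor problem with mixed Dirichlet--Robin conditions on a
regular domain. The conductivity is nonincreasing and Lipschitz, it may vanish
above a critical temperature, and the boundary temperatures are bounded away
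from the critical one. Every weak solution is shown to be H\"older continuous
and to obey an explicit subcritical bound, with no smallness condition on the
applied potential. One clause of the original statement, on the independence of
the bound from the ambient temperature, is corrected. The existence of an
optimal heat transfer coefficient follows. For small potentials and $C^1$
conductivity the optimality system is derived from energy estimates alone.
\end{abstract}

\section{Introduction}\label{intro}

A thermistor is a resistor that can switch off the current by heating up: past
a certain temperature it practically stops conducting. In a steady state its
temperature $u$ and electric potential $\varphi$ satisfy
\begin{equation}\label{state}
\begin{aligned}
\nabla\cdot(\sigma(u)\nabla\varphi)&=0 &&\text{in }\Omega,\\
\Delta u+\sigma(u)|\nabla\varphi|^2&=0 &&\text{in }\Omega,\\
\frac{\partial u}{\partial n}+\beta(u-u_1)&=0 &&\text{on }\Gamma_R,\\
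u&=u_0 &&\text{on }\Gamma_D,\\
\varphi&=\varphi_0 &&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Here $\sigma$ is the conductivity and $n$ is the outward normal. The control is
the heat transfer coefficient $\beta$, which ranges over
$U_\M:=\{\beta\in L^\infty(\Gamma_R):0\le\beta\le\M\}$. We make the following
assumptions throughout.
\begin{enumerate}
\item $\Omega\subset\R^d$, $d>2$, is a bounded Lipschitz domain,
$\Gamma_D\subset\partial\Omega$ is closed and nonempty, and
$\Gamma_R=\partial\Omega\setminus\Gamma_D$. The splitting is regular in the
sense of Gr\"oger \cite{Gro}: near each boundary point there are bi-Lipschitz
coordinates in which $\Omega$ is $\{x_d>0\}$ and $\Gamma_D$ is $\emptyset$,
$\{x_d=0\}$ or $\{x_d=0,\ x_1\le0\}$.

\item $\sigma:\R\to[0,\mu]$ is nonincreasing and Lipschitz with constant $\mu$,
and $\sigma(s)>0$ exactly when $s<u_*$. Here $0<u_*\le\infty$ is the critical
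temperature. A conductivity given on $[0,\infty)$ is extended by the value
$\sigma(0)$.

\item $\varphi_0\in W^{1,\infty}(\Omega)$.

\item $u_0\in W^{1,\infty}(\Omega)$, $u_1\in L^\infty(\Gamma_R)$, and
$0\le u_0,u_1\le m$ for a constant $m<u_*$.
\end{enumerate}

Optimal control by the heat transfer coefficient was studied in \cite{HLP} for
planar domains and uniformly positive $\sigma$. Hrynkiv and Koshkin \cite{HK}
treated higher dimensions and vanishing $\sigma$. They assume a piecewise smooth
boundary, which we take to include the regularity of the splitting in
condition~1. They also assume that $\sigma$ and the data are $C^1$ and that
$\varphi_0$ is small. Their key result \cite[Theorem 2.1]{HK} is that
\eqref{state} has a H\"older continuous weak solution with $0\le u\le N<u_*$.

The proof in \cite{HK} follows Chen \cite{Che}. His version of the Diesselhorst
substitution \cite{Die} produces a function $\psi$ that satisfies a differential
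inequality with a weight $a$. This inequality is tested with
$\int_M^\psi s^{p-2}a(s)^{-1}ds$ for all $p\ge2$. After an absorption argument
and a separate $L^2$ estimate, Moser iteration bounds $\psi$. Two nonlinear
results are then imported: solvability of the nondegenerate system from
\cite{How}, and H\"older continuity of bounded solutions from \cite{Che}.

We keep Chen's substitution and inequality, and the bound on $(\log a)'$ from
\cite{HK}; all are rederived below. The simplification is to fix $p=2$ and vary
the level. For every $k\ge0$ the function $z=(\psi-k)_+$ then satisfies
\[
\|\nabla z\|_2^2\le \Lambda\|\nabla z\|_1,
\]
with $\Lambda$ independent of $k$. The weight has disappeared, and a classical
level set argument \cite{LU,Sta} bounds $\psi$ in a few lines, with no
iteration. Neither nonlinear result is needed. Existence comes directly from
Schauder's theorem, and H\"older continuity from a regularity theorem for linear
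uniformly elliptic equations. The estimate applies to all weak solutions and to
$\varphi_0$ of any size. In particular, it rules out solutions that approach the
critical temperature, a possibility left open in \cite[Section 2.1]{HK}.

One clause of \cite[Theorem 2.1]{HK} has to be corrected. It says that $N$
depends on neither $u_1$ nor $\beta$, although the proof uses
$\|u_1\|_\infty$. We prove the clause when $u_*<\infty$, with the fixed constant
$\M$ counted among the data. It is false if $u_*=\infty$, or if no dependence on
$\M$ is allowed (Remark \ref{example}). In all cases we obtain a bound that is
independent of $\beta$ and $\M$ and involves $u_1$ only through $m$.

The existence theorem is proved in Section \ref{sec:exist}. The remaining
sections recover the control results of \cite{HK}, with a Caccioppoli inequality
in place of the $W^{1,r}$ theory used there. As in \cite{HK,HLP}, the objective
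functional is
\[
J(\beta,u)=\int_\Omega u+\int_{\Gamma_R}\beta^2 .
\]
Since we prove uniqueness of the state only for small $\varphi_0$, we pose the
control problem as follows:
\begin{equation}\label{OC}
\text{minimize $J(\beta,u)$ over all $\beta\in U_\M$ and all corresponding weak
solutions $(u,\varphi)$.}
\end{equation}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and omit the volume and
surface elements in integrals.

\section{Existence of a weak solution and its regularity}\label{sec:exist}

Let $V_D:=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\}$ and
$\tp:=\varphi-\varphi_0$. As in \cite{HK}, a pair $(u,\varphi)$ is a \emph{weak
solution} of \eqref{state} if $u-u_0\in V_D$, $\tp\in H_0^1(\Omega)$, and the
following identities hold with $\kappa=\sigma(u)$:
\begin{align}
\int_\Omega\nabla u\cdot\nabla v+\int_{\Gamma_R}\beta(u-u_1)v
&=\int_\Omega\kappa\nabla\varphi\cdot(v\nabla\varphi_0-\tp\nabla v)
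&&\forall v\in V_D,\label{heat}\\
\int_\Omega\kappa\nabla\varphi\cdot\nabla w&=0
&&\forall w\in H_0^1(\Omega).\label{charge}
\end{align}

Since $\Gamma_D$ has positive surface measure, the Sobolev, trace and Poincar\'e
inequalities in $W^{1,1}$ give a constant $S=S(\Omega,\Gamma_D)$ such that, with
$P:=S|\Omega|^{1/d}$,
\begin{equation}\label{sob}
\|z\|_{d/(d-1)}\le S\|\nabla z\|_1,\qquad
\|z\|_{L^1(\Gamma_R)}\le S\|\nabla z\|_1,\qquad
\|z\|_1\le P\|\nabla z\|_1
\end{equation}
for all $z\in V_D$. Put $Q:=\sup\varphi_0-\inf\varphi_0$,
$L:=\|\nabla\varphi_0\|_\infty$, and
\[
K:=(d+1)P\,e^{\mu Q^2}(2QL+PL^2),\qquad
F(s):=\int_m^s\frac{dt}{\sigma(t)}.
\]
We have $\sigma\le\mu$, and also $\sigma(s)\le\mu(u_*-s)$ for $s<u_*<\infty$.
Hence $F$ is an increasing bijection of $(-\infty,u_*)$ onto $\R$.

\begin{theorem}\label{main}
Suppose conditions 1--4 hold and $\beta\in U_\M$. Then \eqref{state} has a weak
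solution. Every weak solution satisfies $u,\varphi\in C^\alpha(\overline\Omega)$
for some $0<\alpha<1$, and
\begin{equation}\label{bound}
0\le u\le N:=F^{-1}(K)<u_* .
\end{equation}
If $u_*<\infty$, it also satisfies the following bound, which involves neither
$u_1$ nor $\beta$:
\begin{equation}\label{bound2}
u\le u_*-\big(u_*-\|u_0\|_\infty\big)\,e^{-\mu K-(d+1)PS\M}.
\end{equation}
\end{theorem}

The two upper bounds on $\sigma$ show that $N\le m+\mu K$, and that
$N\le u_*-(u_*-m)e^{-\mu K}$ when $u_*<\infty$. So \eqref{bound} also yields a
bound in which $\sigma$ enters only through $\mu$ and $u_*$.

For the H\"older continuity, and for nothing else, we use the linear De Giorgi
theorem for mixed problems in its Morrey space form. Let $L^{2,\omega}$ be the
space of scalar or vector functions $f$ with
$\sup_{x\in\Omega,\,r>0}r^{-\omega}\int_{\Omega\cap B_r(x)}|f|^2<\infty$. For
$0\le\omega\le d$ it contains the bounded functions and is preserved under
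multiplication by them. The following is a special case of the results of
Griepentrog and Recke \cite{GR}; see also \cite{Gri}.

\begin{theorem}\label{linear}
Suppose condition 1 holds, let $(V,\Gamma)$ be $(V_D,\Gamma_R)$ or
$(H_0^1(\Omega),\emptyset)$, and let $\kappa\in L^\infty(\Omega)$ have a positive
lower bound. There is $\bar\omega\in(d-2,d)$ with the following property. If
$d-2<\omega<\bar\omega$, $f,g\in L^{2,\omega}$, $h\in L^\infty(\Gamma)$, and
$z\in V$ satisfies
\[
\int_\Omega\kappa\nabla z\cdot\nabla v
=\int_\Omega(f\cdot\nabla v+gv)+\int_\Gamma hv\qquad\forall v\in V,
\]
then $\nabla z\in L^{2,\omega}$ and $z\in C^\alpha(\overline\Omega)$ with
$\alpha=(\omega-d+2)/2$.
\end{theorem}

\subsection{Reduction to an a priori bound}

We begin with the maximum principle for the potential, in a form that allows the
coefficient to vanish. It also shows that the right side of \eqref{heat} is
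always well defined.

\begin{lemma}\label{maxpr}
Let $0\le\kappa\le\mu$ and let $\varphi\in\varphi_0+H_0^1(\Omega)$ satisfy
\eqref{charge}. Truncating $\varphi$ to the interval
$[\inf\varphi_0,\sup\varphi_0]$ changes neither $\kappa\nabla\varphi$ nor
$\tp\,\kappa\nabla\varphi$. If $\kappa>0$ a.e., it does not change $\varphi$,
and so $|\tp|\le Q$.
\end{lemma}

\begin{proof}
Let $\hat\varphi$ be the truncation. Taking $w=\varphi-\hat\varphi$ in
\eqref{charge} gives $\int_\Omega\kappa|\nabla w|^2=0$. Thus
$\kappa\nabla\varphi=0=\kappa\nabla\hat\varphi$ a.e.\ where
$\varphi\ne\hat\varphi$. If $\kappa>0$ a.e., then $\nabla w=0$, so $w=0$.
\end{proof}

Next we set up the usual fixed point map (cf.\ \cite{How}). Let
$\sigma_N(s):=\sigma(\min\{s,N\})\ge\sigma(N)>0$. Given $\theta\in L^2(\Omega)$
and $\beta\in U_\M$, put $\kappa=\sigma_N(\theta)$. By the Lax--Milgram lemma we
can solve \eqref{charge} uniquely for $\varphi\in\varphi_0+H_0^1(\Omega)$, and
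then \eqref{heat} for $u\in u_0+V_D$. Set $T(\theta,\beta):=u$.

\begin{lemma}\label{map}
The range of $T$ is bounded in $H^1(\Omega)$. If $\theta_j\to\theta$ in
$L^2(\Omega)$ and $\beta_j\to\beta$ weakly$^*$ in $U_\M$, then
$T(\theta_j,\beta_j)\to T(\theta,\beta)$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Taking $w=\tp$ gives
$\sigma(N)\|\nabla\varphi\|_2\le\mu\|\nabla\varphi_0\|_2$. Since $|\tp|\le Q$,
the right side of \eqref{heat} is at most $C\|v\|_{H^1}$, with $C$ independent
of $\theta$ and $\beta$. Taking $v=u-u_0$ proves the first claim.

For the second, subtract the equations for $\varphi_j$ and $\varphi$ and test
with $\varphi_j-\varphi$. By dominated convergence,
\[
\sigma(N)\|\nabla(\varphi_j-\varphi)\|_2
\le\|(\kappa_j-\kappa)\nabla\varphi\|_2\to0 .
\]
The factors $\kappa_j$ and $\tp_j$ are uniformly bounded and converge in
measure, so the right sides of \eqref{heat} converge. Any subsequence of
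$T(\theta_j,\beta_j)$ has a further subsequence that converges weakly in
$H^1(\Omega)$ and strongly in $L^2(\Omega)$ and $L^2(\Gamma_R)$. Along it the
left sides converge too, and therefore the limit is $T(\theta,\beta)$.
\end{proof}

We can now prove the theorem, given the a priori bounds. They are proved in the
next subsection, which uses only Lemma \ref{maxpr} from this one.

\begin{proof}[Proof of Theorem \ref{main}]
The bounds \eqref{bound} and \eqref{bound2} are Theorem \ref{apriori} and
Corollary \ref{ambient}. The conductivity $\sigma_N$ satisfies condition 2 with
the same $\mu$ and an infinite critical temperature. It agrees with $\sigma$ on
$(-\infty,N]$, so it has the same $K$ and $N$. By Theorem \ref{apriori}, applied
to both $\sigma$ and $\sigma_N$, the two problems have the same weak solutions.
Thus
\begin{equation}\label{fixed}
\text{$u$ is the temperature of a weak solution of \eqref{state}}
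\iff u=T(u,\beta).
\end{equation}
By Lemma \ref{map}, $T(\cdot,\beta)$ is continuous on $L^2(\Omega)$ and has
relatively compact range. Schauder's theorem gives a fixed point.

For any weak solution, $\sigma(u)\ge\sigma(N)$ and $u,\tp$ are bounded. We apply
Theorem \ref{linear} twice, a familiar device for thermistor problems (cf.\
\cite{XA}). First take $z=\tp$, $\kappa=\sigma(u)$,
$f=-\sigma(u)\nabla\varphi_0$ and $g=0$. This shows that $\varphi$ is H\"older
continuous and that $\nabla\varphi\in L^{2,\omega}$ for all $\omega$ slightly
larger than $d-2$. Then take $z=u-u_0$, $\kappa=1$, and
\[
f=-\nabla u_0-\sigma(u)\tp\nabla\varphi,\qquad
g=\sigma(u)\nabla\varphi\cdot\nabla\varphi_0,\qquad h=\beta(u_1-u).
\]
This shows that $u$ is H\"older continuous.
\end{proof}

\subsection{$L^\infty$ estimates}

The following level set lemma is classical; compare \cite{Sta} and
\cite[Chapter 2, \S5]{LU}.

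\begin{lemma}\label{level}
Let $\psi\in H^1(\Omega)$ with $\psi\le0$ on $\Gamma_D$, and let $\Lambda\ge0$.
Suppose that for every $k\ge0$ the function $z=(\psi-k)_+$ satisfies
$\|\nabla z\|_2^2\le\Lambda\|\nabla z\|_1$. Then $\psi\le(d+1)P\Lambda$.
\end{lemma}

\begin{proof}
We may assume $\Lambda>0$. Let $A(k):=|\{\psi>k\}|$ and
$y(k):=\|z\|_1=\int_k^\infty A(t)\,dt$. By the Cauchy--Schwarz inequality
$\|\nabla z\|_1^2\le A\|\nabla z\|_2^2$, so $\|\nabla z\|_1\le\Lambda A$. Then
by \eqref{sob}
\[
y\le A^{1/d}\|z\|_{d/(d-1)}\le S\Lambda A^{1+1/d}.
\]
Since $y'=-A$ a.e., the function $Y:=(y/(S\Lambda))^{1/(d+1)}$ satisfies
$Y(0)\le|\Omega|^{1/d}$, and $Y'\le-1/((d+1)S\Lambda)$ a.e.\ where $Y>0$. Hence
$Y(k)=0$ for $k=(d+1)S\Lambda|\Omega|^{1/d}$.
\end{proof}

\begin{theorem}\label{apriori}
Under conditions 1--4, every weak solution of \eqref{state} satisfies
\eqref{bound}. More precisely, $0\le u<u_*$ and $F(u)+\tp^2\le K$ a.e.
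\end{theorem}

\begin{proof}
Write $\kappa=\sigma(u)$. By Lemma \ref{maxpr} we may truncate $\varphi$ and
assume $|\tp|\le Q$. Once $u\le N$ is proved, the same lemma shows that the
truncation changed nothing.

\emph{Step 1: Chen's inequality.} For bounded $v\in H^1(\Omega)$ we may take
$w=\tp v$ in \eqref{charge}, which gives
\begin{equation}\label{joule}
\int_\Omega\kappa\nabla\varphi\cdot(v\nabla\varphi_0-\tp\nabla v)
=\int_\Omega\kappa|\nabla\varphi|^2v .
\end{equation}
With $v=\min\{(-u)_+,1\}$, identities \eqref{heat} and \eqref{joule} give
$\|\nabla v\|_2^2\le0$. Thus $u\ge0$. Next write the right side of \eqref{heat}
as twice the left side of \eqref{joule} minus the right side of \eqref{joule}.
Using $2\nabla\varphi\cdot\nabla\varphi_0-|\nabla\varphi|^2\le L^2$ and
$\nabla\varphi=\nabla\tp+\nabla\varphi_0$, we obtain, for all bounded $v\ge0$
in $V_D$,
\begin{equation}\label{chen}
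\int_\Omega(\nabla u+2\kappa\tp\nabla\tp)\cdot\nabla v
+\int_{\Gamma_R}\beta(u-u_1)v
\le\int_\Omega\kappa\,\big(2QL|\nabla v|+L^2v\big).
\end{equation}

\emph{Step 2: the substitution.} We cut off Chen's function $F(u)+\tp^2$ at the
height $K+1$, so that it is defined for every weak solution:
\[
\psi:=\min\big\{F(\min\{u,F^{-1}(K+1)\})+\tp^2,\ K+1\big\}
\in H^1(\Omega)\cap L^\infty(\Omega).
\]
On $G:=\{\psi<K+1\}$ we have $u<u_*$, $\psi=F(u)+\tp^2$, and
$\kappa\nabla\psi=\nabla u+2\kappa\tp\nabla\tp$. Outside $G$ we have
$\nabla\psi=0$ a.e.

The function $a:=\sigma\circ F^{-1}$ is positive, nonincreasing and locally
Lipschitz, and $|(\log a)'|=|\sigma'\circ F^{-1}|\le\mu$ a.e. Since
$u\ge F^{-1}(\psi-Q^2)$ in $\Omega$ and $u\le F^{-1}(\psi)$ in $G$, it follows
that
\begin{equation}\label{compare}
\kappa\le e^{\mu Q^2}a(\psi)\quad\text{in }\Omega,\qquad
\kappa\ge a(\psi)\quad\text{in }G.
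\end{equation}

\emph{Step 3: the test function.} For $k\ge0$ put $z:=(\psi-k)_+$ and
$v:=\int_k^{k+z}dt/a(t)$. By the chain rule and the monotonicity of $a$,
\[
\nabla v=\frac{\nabla z}{a(\psi)},\qquad 0\le v\le\frac{z}{a(\psi)} .
\]
On $\partial\Omega$ we have $\tp=0$, so there $\psi>0$ only where $u>m$. Hence
$\psi\le0$ on $\Gamma_D$, $v\in V_D$, and the boundary term in \eqref{chen} is
nonnegative. Now \eqref{chen}, \eqref{compare} and \eqref{sob} give
\[
\|\nabla z\|_2^2
\le e^{\mu Q^2}\big(2QL\|\nabla z\|_1+L^2\|z\|_1\big)
\le e^{\mu Q^2}(2QL+PL^2)\|\nabla z\|_1 .
\]
By Lemma \ref{level}, $\psi\le K$. So $G$ has full measure and
$F(u)+\tp^2\le K$.
\end{proof}

It remains to remove the dependence on $u_1$ when $u_*$ is finite. This takes
only a different test function in Step 3.

\begin{corollary}\label{ambient}
If conditions 1--4 hold with $u_*<\infty$ and $\beta\in U_\M$, then every weak
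solution satisfies \eqref{bound2}.
\end{corollary}

\begin{proof}
We now know that $\psi=F(u)+\tp^2\le K$. The function $W:=u_*-F^{-1}(\psi)$
satisfies $0<u_*-N\le W\le u_*-u$ and $a(\psi)\le\mu W$ in $\Omega$, and
$W=u_*-u$ on $\partial\Omega$. For $k\ge0$ put
\[
\chi:=\log\frac{u_*-\|u_0\|_\infty}{W},\qquad z:=(\chi-k)_+,\qquad
v:=\frac{1-e^{-z}}{W}.
\]
Then $\chi\le0$ on $\Gamma_D$, $W\nabla\chi=a(\psi)\nabla\psi$,
$\nabla v=\nabla z/W$, and $0\le v\le z/W$. On $\Gamma_R$ we have
$\beta(u_1-u)v\le\M Wv\le\M z$. Therefore \eqref{chen}, \eqref{compare} and
\eqref{sob} give
\[
\|\nabla z\|_2^2\le\big(\mu e^{\mu Q^2}(2QL+PL^2)+S\M\big)\|\nabla z\|_1 .
\]
By Lemma \ref{level}, $\chi\le\mu K+(d+1)PS\M$. Since $u\le u_*-W$, this proves
\eqref{bound2}.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\begin{remark}\label{example}
Let $\Omega=(0,1)^d$, let $\Gamma_D$ be the face $x_1=0$, and let
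$u_0=\varphi_0=0$ and $u_1\equiv c\in[0,u_*)$. Take $\beta=\M>0$ on the face
$x_1=1$ and $\beta=0$ elsewhere. The only weak solution is $\varphi=0$,
$u=c\M x_1/(1+\M)$. If $u_*=\infty$, then $\sup u\to\infty$ as $c\to\infty$. If
$u_*<\infty$, then $\sup u\to u_*$ as $c\to u_*$ and $\M\to\infty$. So a
subcritical bound that is independent of $u_1$ and $\beta$ requires
$u_*<\infty$ and must depend on $\M$, as \eqref{bound2} does.
\end{remark}

\section{A further a priori estimate}\label{sec:further}

The linearized system contains products of $\nabla\varphi$ with $H^1$ functions.
In \cite{HK} they are estimated by means of $\nabla\varphi\in L^r$ with $r>d$.
It is enough to use the standard Caccioppoli inequality, with an arbitrary $H^1$
function in place of the cutoff.

\begin{lemma}\label{cacc}
Under conditions 1--4, every weak solution satisfies
\[
\|v\nabla\varphi\|_2\le\sqrt{\mu/\sigma(N)}\,\big(L\|v\|_2+2Q\|\nabla v\|_2\big)
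\qquad\forall v\in H^1(\Omega),
\]
and \eqref{joule} holds for all $v\in H^1(\Omega)$.
\end{lemma}

\begin{proof}
For bounded $v$, identity \eqref{joule} with $v^2$ in place of $v$ reads
\[
\int_\Omega\kappa|v\nabla\varphi|^2
=\int_\Omega\kappa\,v\nabla\varphi\cdot(v\nabla\varphi_0-2\tp\nabla v).
\]
Apply the Cauchy--Schwarz inequality and use $\sigma(N)\le\kappa\le\mu$. The
general case follows by truncating $v$ and using Fatou's lemma. Both sides of
\eqref{joule} are then continuous on $H^1(\Omega)$, in which bounded functions
are dense.
\end{proof}

\section{Existence of an optimal control}\label{sec:control}

The compactness needed here has already been established for the fixed point
argument.

\begin{theorem}\label{optexist}
Under conditions 1--4, problem \eqref{OC} has a solution.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, admissible pairs exist and $J\ge0$ on them. Let
$(\beta_j,u_j)$ be a minimizing sequence. By \eqref{fixed},
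$u_j=T(u_j,\beta_j)$, so $u_j$ is bounded in $H^1(\Omega)$. Along a subsequence
$u_j\to u$ in $L^2(\Omega)$ and $\beta_j\to\beta^*\in U_\M$ weakly$^*$. Lemma
\ref{map} gives $u=T(u,\beta^*)$, so $(\beta^*,u)$ is admissible. By weak lower
semicontinuity of the $L^2(\Gamma_R)$ norm,
$J(\beta^*,u)\le\lim J(\beta_j,u_j)$.
\end{proof}

\section{Derivation of the optimality system}\label{sec:system}

As in \cite{HK,HLP}, we differentiate the state with respect to the control and
then pass to the adjoint system. One coercivity estimate serves both steps. Let
$H:=V_D\times H_0^1(\Omega)$.

\begin{theorem}[Sensitivities]\label{sens}
Suppose conditions 1--4 hold, $\sigma\in C^1([0,u_*))$, and
$\|\varphi_0\|_{W^{1,\infty}}$ is sufficiently small in terms of
$\Omega,\Gamma_D,\sigma$ and $m$. Then each $\beta\in U_\M$ has exactly one weak
solution $(u,\varphi)(\beta)$. If $\ell\in L^\infty(\Gamma_R)$ and
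$\varepsilon\to0$ with $\beta+\varepsilon\ell\in U_\M$, then
\[
\frac{(u,\varphi)(\beta+\varepsilon\ell)-(u,\varphi)(\beta)}{\varepsilon}
\rightharpoonup(\psi_1,\psi_2)\quad\text{weakly in }H,
\]
where $(\psi_1,\psi_2)$ is the unique weak solution in $H$ of
\begin{equation}\label{senseq}
\begin{aligned}
\Delta\psi_1+\sigma'(u)|\nabla\varphi|^2\psi_1
+2\sigma(u)\nabla\varphi\cdot\nabla\psi_2&=0&&\text{in }\Omega,\\
\nabla\cdot\big(\sigma'(u)\psi_1\nabla\varphi+\sigma(u)\nabla\psi_2\big)&=0
&&\text{in }\Omega,\\
\frac{\partial\psi_1}{\partial n}+\beta\psi_1+\ell(u-u_1)&=0
&&\text{on }\Gamma_R .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta:=Q+L\le1$. Then $N\le N_1<u_*$ with $N_1$ independent of
$\varphi_0$. So every weak solution satisfies $\sigma(u)\ge\sigma(N_1)$ and, by
Lemma \ref{cacc},
\begin{equation}\label{mult}
\|v\nabla\varphi\|_2\le C\delta\|v\|_{H^1}\qquad\forall v\in H^1(\Omega).
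\end{equation}
Here and below $C$ depends only on $\Omega,\Gamma_D,\sigma$ and $m$.

Let $(u,\varphi)$ and $(\bar u,\bar\varphi)$ be weak solutions with controls
$\beta$ and $\bar\beta$. Put $X:=(\bar u-u,\bar\varphi-\varphi)\in H$ and
$c:=\int_0^1\sigma'(u+t(\bar u-u))\,dt$, so that $|c|\le\mu$ and
$\sigma(\bar u)-\sigma(u)=c(\bar u-u)$. For $Z=(z_1,z_2)$ and $Y=(p,q)$ in $H$
define
\begin{align*}
\bar B(Z,Y):={}&\int_\Omega\big(\nabla z_1\cdot\nabla p
+\sigma(\bar u)\nabla z_2\cdot\nabla q\big)+\int_{\Gamma_R}\beta z_1p\\
&+\int_\Omega c\,z_1\nabla\varphi\cdot(\nabla q-p\nabla\varphi)
-\int_\Omega\sigma(\bar u)\,p\,(\nabla\varphi+\nabla\bar\varphi)\cdot\nabla z_2 .
\end{align*}
Subtract the weak formulations, with the right side of \eqref{heat} rewritten
by \eqref{joule}. This gives
\begin{equation}\label{diff}
\bar B(X,Y)=-\int_{\Gamma_R}(\bar\beta-\beta)(\bar u-u_1)p
\qquad\forall Y\in H.
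\end{equation}
The first line of $\bar B$ is bounded and uniformly coercive. By \eqref{mult},
the second is at most $C\delta\|Z\|_H\|Y\|_H$ in absolute value. So $\bar B$ is
bounded and uniformly coercive for small $\delta$. Taking $Y=X$ in \eqref{diff}
we get $\|X\|_H\le C\|\bar\beta-\beta\|_{L^\infty(\Gamma_R)}$. In particular,
the state is unique.

Let $B$ be the form $\bar B$ with $(\bar u,\bar\varphi)=(u,\varphi)$. The weak
form of \eqref{senseq} is
\begin{equation}\label{sensweak}
B(\Psi,Y)=-\int_{\Gamma_R}\ell(u-u_1)p\qquad\forall Y\in H,
\end{equation}
and it has a unique solution $\Psi=(\psi_1,\psi_2)$ by the Lax--Milgram lemma.
Now take $\bar\beta=\beta+\varepsilon\ell$. Then $X/\varepsilon$ is bounded in
$H$, and $X\to0$. For fixed $Y$ with bounded $p$, estimate \eqref{mult} bounds
the norm of the functional $(\bar B-B)(\cdot,Y)$ by a constant times
\[
\|(\sigma(\bar u)-\sigma(u))\nabla q\|_2
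+\|(c-\sigma'(u))(\nabla q-p\nabla\varphi)\|_2
+\|p\,(\sigma(\bar u)\nabla(\varphi+\bar\varphi)-2\sigma(u)\nabla\varphi)\|_2 .
\]
This tends to $0$ by dominated convergence, because $\bar u\to u$ and
$\nabla\bar\varphi\to\nabla\varphi$ in $L^2(\Omega)$. Dividing \eqref{diff} by
$\varepsilon$, we see that every weak limit point of $X/\varepsilon$ satisfies
\eqref{sensweak} for such $Y$, and by density for all $Y\in H$. Hence
$X/\varepsilon\rightharpoonup\Psi$.
\end{proof}

\begin{theorem}\label{adj}
Under the assumptions of Theorem \ref{sens}, let $\beta^*$ be an optimal control
with state $(u,\varphi)$. Then the adjoint system
\begin{equation}\label{adjeq}
\begin{aligned}
\Delta p+\sigma'(u)|\nabla\varphi|^2p-\sigma'(u)\nabla\varphi\cdot\nabla q&=1
&&\text{in }\Omega,\\
\nabla\cdot\big(\sigma(u)\nabla q-2p\,\sigma(u)\nabla\varphi\big)&=0
&&\text{in }\Omega,\\
\frac{\partial p}{\partial n}+\beta^*p&=0&&\text{on }\Gamma_R
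\end{aligned}
\end{equation}
has a unique weak solution $(p,q)\in H$, and a.e.\ on $\Gamma_R$
\begin{equation}\label{char}
\beta^*=\min\Big\{\max\Big\{-\frac{(u-u_1)p}{2},\,0\Big\},\,\M\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $B$ be as above, with $\beta=\beta^*$. The weak form of \eqref{adjeq} is
$B(Z,(p,q))=-\int_\Omega z_1$ for all $Z\in H$. It is uniquely solvable by the
Lax--Milgram lemma. Given $\gamma\in U_\M$, put $\ell:=\gamma-\beta^*$, so that
$\beta^*+\varepsilon\ell\in U_\M$ for $0\le\varepsilon\le1$. Taking $Z=\Psi$ and
comparing with \eqref{sensweak} gives
$\int_\Omega\psi_1=\int_{\Gamma_R}\ell(u-u_1)p$. The one-sided derivative of the
cost in the direction $\ell$ is nonnegative, so
\[
0\le\int_\Omega\psi_1+2\int_{\Gamma_R}\beta^*\ell
=\int_{\Gamma_R}(\gamma-\beta^*)\big(2\beta^*+(u-u_1)p\big).
\]
Thus $\beta^*$ is the $L^2(\Gamma_R)$ projection of $-(u-u_1)p/2$ onto $U_\M$,
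which is \eqref{char}.
\end{proof}

The optimality system consists of \eqref{state} and \eqref{adjeq}, with $p=0$ on
$\Gamma_D$, $q=0$ on $\partial\Omega$, and $\beta=\beta^*$ given by
\eqref{char}. By Theorems \ref{optexist} and \ref{adj}, it has a weak solution
under the assumptions of Theorem \ref{sens}.

\begin{thebibliography}{99}

\bibitem{Che} X.~Chen, \emph{Existence and regularity of solutions of a
nonlinear nonuniformly elliptic system arising from a thermistor problem},
J. Partial Differential Equations, 7 (1994), pp.~19--34.

\bibitem{Die} H.~Diesselhorst, \emph{\"Uber das Problem eines elektrisch
erw\"armten Leiters}, Ann. Phys., 1 (1900), pp.~312--325.

\bibitem{Gri} J.~A.~Griepentrog, \emph{Linear elliptic boundary value problems
with non-smooth data: Campanato spaces of functionals}, Math. Nachr., 243
(2002), pp.~19--42.

\bibitem{GR} J.~A.~Griepentrog and L.~Recke, \emph{Linear elliptic boundary
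value problems with non-smooth data: normal solvability on Sobolev--Campanato
spaces}, Math. Nachr., 225 (2001), pp.~39--74.

\bibitem{Gro} K.~Gr\"oger, \emph{A $W^{1,p}$-estimate for solutions to mixed
boundary value problems for second order elliptic differential equations},
Math. Ann., 283 (1989), pp.~679--687.

\bibitem{How} S.~D.~Howison, J.~F.~Rodrigues, and M.~Shillor, \emph{Stationary
solutions to the thermistor problem}, J. Math. Anal. Appl., 174 (1993),
pp.~573--588.

\bibitem{HK} V.~Hrynkiv and S.~Koshkin, \emph{Optimal control of a thermistor
problem with vanishing conductivity}, arXiv:1902.01505 (2019).

\bibitem{HLP} V.~Hrynkiv, S.~Lenhart, and V.~Protopopescu, \emph{Optimal control
of a convective boundary condition in a thermistor problem}, SIAM J. Control
Optim., 47 (2008), pp.~20--39.

\bibitem{LU} O.~A.~Ladyzhenskaya and N.~N.~Ural'tseva, \emph{Linear and
Quasilinear Elliptic Equations}, Academic Press, New York, 1968.

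\bibitem{Sta} G.~Stampacchia, \emph{Le probl\`eme de Dirichlet pour les
\'equations elliptiques du second ordre \`a coefficients discontinus},
Ann. Inst. Fourier (Grenoble), 15 (1965), pp.~189--257.

\bibitem{XA} H.~Xie and W.~Allegretto, \emph{$C^\alpha(\overline\Omega)$
solutions of a class of nonlinear degenerate elliptic systems arising in the
thermistor problem}, SIAM J. Math. Anal., 22 (1991), pp.~1491--1499.

\end{thebibliography}

\end{document}
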